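# Optimal Sensor Placement for Intruder Detection with a Mobile Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intruder occupies one of $N$ equally likely points and is to be located by $M$ identical, conditionally independent binary sensors with $0<P_F<P_D<1$. A fraction $1-\lambda$ of the sensors is placed in advance. The others form a reserve, dispatched one at a time after the static sensors have reported. We determine the error exponent ($N$ fixed, $M\to\infty$) for every placement and every $\lambda$, together with a dispatch rule that attains it. For $N\ge3$ we find in closed form the smallest reserve that achieves exactly the exponent of a fully adaptive team. For fixed $(P_F,P_D)$ this fraction is of order $1/N$. If $P_D+P_F\ge1$, we give an optimal placement for every $\lambda$. If $P_D+P_F<1$, the fully adaptive exponent can be reached only by giving some point a vanishing share of the static sensors.

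## I. Introduction

Detection, resource allocation and security meet in the question of where to put a limited number of unreliable sensors. In sensor placement, every sensor is committed before any measurement is seen. In controlled sensing, each sensor is directed in the light of all earlier measurements. The second approach is more accurate, but it requires the whole team to be mobile. This paper determines how much of the team has to be mobile, and where the rest should stand.

We use the model of Malik, Martins and Swami [1], in which binary sensors with detection probability $P_D$ and false alarm probability $P_F$ must identify the point occupied by an intruder. They study static teams with $M\le N$. They show that for $M=N$ the uniform placement is never better than one that leaves a point empty, and they order the optimal placements of small teams by majorization. We keep their sensors and their error criterion, take $M$ large compared with $N$, and hold a fraction $\lambda$ of the team in reserve.

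Earlier work concerns the two extremes $\lambda=0$ and $\lambda=1$. Nitinawarat, Atia and Veeravalli [2] found the static error exponent for general observation models and gave bounds on the adaptive one. For $N=3$ and $P_D+P_F=1$ they showed that observing the most likely point beats every static design. That case is equivalent to sending one of three messages over a binary symmetric channel with feedback, whose exponent is due to Berlekamp [3]. Castañón [4] proved that observing either of the two most likely points is optimal under a symmetry assumption, which here reads $P_D+P_F=1$. With two hypotheses, adaptation does not improve the exponent [2], [5].

Asymmetric sensors have been treated when the number of observations is random [6], or when the test may end without a decision [7]. Our dispatch rule is a variant of the ranking rules in [2], [4], [6]. Mixed static and mobile teams have been studied for geometric tracking [8], but we know of no earlier error exponent for $0<\lambda<1$.

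Our results assume $0<P_F<P_D<1$, and optimality always refers to the exponent as $M\to\infty$ with $N$ fixed.

1. Theorem 4.2 gives the exact exponent of every placement with every reserve fraction. The case $\lambda=1$ solves the fully adaptive problem without a symmetry assumption.
2. Theorem 5.1 gives, for $N\ge3$, the smallest reserve fraction $\lambda^*$ at which nothing is lost against a fully adaptive team. For fixed $(P_F,P_D)$, the product $N\lambda^*$ tends to an explicit positive constant as $N\to\infty$.
3. The line $P_D+P_F=1$ separates two designs. On and above it, the uniform placement is optimal for every reserve once $N$ reaches an explicit threshold. Below it, for $N\ge3$, no placement that gives every point a positive share reaches the adaptive exponent.

**Notation:**

- Vectors carry a bar, and $x_{[1]}\ge\dots\ge x_{[N]}$ are the entries of $\bar x$ in nonincreasing order.
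- $M$ is the total number of sensors, $N\ge2$ is the number of points, and $t=\lambda M$ is the size of the reserve.
- The placement $\bar v$ is normalized, so that point $j$ receives $Mv_j$ static sensors.
- Logarithms are natural, and $D(a\|b)$ is the relative entropy between Bernoulli laws.

Sections II and III contain the definitions and the model. Section IV computes the exponent of a given placement, and Section V optimizes it and relates it to majorization. Examples and conclusions follow in Sections VI and VII.

## II. Technical Preliminaries

*Definition 2.1:* **(Chernoff Function)** Put
$$z_1=\log\frac{P_D}{P_F},\qquad z_0=\log\frac{1-P_F}{1-P_D},\qquad \zeta=\max\{z_0,z_1\}.$$
Let $Z$ equal $z_1$ with probability $P_F$ and $-z_0$ otherwise. Define
$$c(s)=-\log\mathbb E\,e^{sZ}=-\log\left[P_D^sP_F^{1-s}+(1-P_D)^s(1-P_F)^{1-s}\right].$$
This function is strictly concave and vanishes at $0$ and $1$. Its maximum $C=c(s^*)$ is the Chernoff information. To *tilt by $s$* is to multiply the law of $Z$ by $e^{sZ+c(s)}$. The tilted mean is $-c'(s)$, so $|c'|\le\zeta$.

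*Definition 2.2:* **(The Two Cases)** In *Case A*, $P_D+P_F\ge1$, and we put $g(r)=c(r)$. In *Case B*, $P_D+P_F<1$, and we put $g(r)=c(1-r)$. The maximizer of $g$ is denoted by $r^*$.

***Lemma 2.1:*** We have $r^*\le\frac12$, and $g(r)\ge g(1-r)$ for $0<r<\frac12$. Both inequalities are strict if $P_D+P_F\ne1$. Moreover, for $0\le\tau\le r^*$,
$$\max\{c(r),c(1-r)\}\le g(\tau)+g'(\tau)(r-\tau),\qquad 0\le r\le1. \tag{1}$$

*Proof:* With $y=\frac12-r$, direct expansion gives
$$e^{-c(1-r)}-e^{-c(r)}=(P_D-P_F)\left[\frac{\sinh (yz_1)}{\sinh(z_1/2)}-\frac{\sinh (yz_0)}{\sinh(z_0/2)}\right].$$
For $0<y<\frac12$ the ratio $\sinh(yz)/\sinh(z/2)$ is strictly decreasing in $z>0$, because $a\coth a$ is strictly increasing. Hence $c(1-r)-c(r)$ has the sign of $z_1-z_0$, which is the sign of $1-P_D-P_F$. Divide by $y$ and let $y\to0$. Since $z/\sinh(z/2)$ is strictly decreasing, $c'(\frac12)$ has this sign too. This proves the first assertions.

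For $r\le\frac12$, inequality (1) follows from the concavity of $g$. It extends to $r>\frac12$ because its left side is symmetric about $\frac12$ and its right side is nondecreasing. ∎

*Definition 2.3:* **(Critical Weights)** Let $k\ge2$. In Case A put $\tau_k=\min\{r^*,1/k\}$. In Case B put $\tau_2=r^*$, and for $k\ge3$ let $\tau_k$ be the root in $(0,r^*)$ of
$$c(1-\tau)=c\left(\frac{1-\tau}{k-1}\right). \tag{2}$$
In both cases put $\alpha_k=(1-\tau_k)/(k-1)$ and $E_k=g(\tau_k)$.

The root exists and is unique. On $[0,r^*]$ the left side of (2) increases from $0$ to $C$. The right side decreases and stays in $(0,C)$, since its argument is at most $\frac12<s^*$. If $1/k\le\tau\le r^*$, the right side is at most $c(\tau)<c(1-\tau)$, so the root is smaller than $1/k$. The following properties are now immediate.

- **(P1)** $\tau_k\le r^*$ and $\tau_k\le1/k\le\alpha_k$. The sequence $E_k$ is nonincreasing, and $E_2=C$.
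- **(P2)** If $\tau_k<r^*$, then $\alpha_k<s^*$ and $c(\alpha_k)=E_k$.
- **(P3)** In Case B, $\alpha_k>1/k$. Also $c\big(\frac{1-\tau}{k-1}\big)\ge g(\tau)$ for $0\le\tau\le\tau_k$, with equality at $\tau_k$.

*Definition 2.4:* **(Majorization** [9]**)** For vectors with equal sums, $\bar v'\succ\bar v$ means that, for every $k$, the $k$ smallest entries of $\bar v'$ sum to no more than the $k$ smallest entries of $\bar v$.

## III. Problem Formulation

### A. Static Sensors and the Reserve

The position $\mathbf X$ of the intruder is uniform on $\{1,\dots,N\}$. First, $Mv_j$ sensors are placed at each point $j$ and report to a fusion center. Here $v_j\ge0$ and $\sum_jv_j=1-\lambda$. The $t=\lambda M$ reserve sensors are then dispatched one at a time, each to any point chosen from all earlier reports. Finally the fusion center names a point by the maximum a posteriori rule. Randomization cannot lower the Bayes error, so we consider deterministic policies.

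### B. Observation Model

Each sensor reports one bit. It raises an alarm with probability $P_D$ if it stands at $\mathbf X$, and with probability $P_F$ otherwise. Given $\mathbf X$ and the sensor's position, its report is independent of all earlier reports. Equivalently, $M$ may count the independent readings of a smaller team.

### C. Calculation of the Probability of Error

The *score* $L_j$ of point $j$ starts at zero. It gains $z_1$ for each alarm at $j$ and loses $z_0$ for each silent sensor at $j$. Let $\mathbb E$ denote expectation under the reference law in which every sensor raises an alarm with probability $P_F$. Under this law the successive score increments are independent copies of $Z$, whatever the policy.

The probability of a complete record given $\mathbf X=j$ is $e^{L_j}$ times its reference probability. The probability of error is therefore $P_e=\frac1N\mathbb E\big[\sum_je^{L_j}-\max_je^{L_j}\big]$, and so
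$$\tfrac1N\,\mathbb E\,e^{L_{[2]}}\le P_e\le\mathbb E\,e^{L_{[2]}}. \tag{3}$$
Write $\bar L(n)$ for the scores after $n$ reserve sensors have reported. Define
$$V_t(\bar x)=\min_{\text{policies}}\mathbb E\left[e^{L_{[2]}(t)}\right]\quad\text{when }\bar L(0)=\bar x\in\mathbb R^N.$$

### D. Problem Statement

Let $P_e^*$ be the least probability of error over dispatch policies, for given $M$, $\bar v$ and $\lambda$. We seek three quantities:

- the exponent $E(\bar v,\lambda)=\lim_{M\to\infty}-\frac1M\log P_e^*$;
- its maximum $E^*(\lambda)$ over placements;
- the *critical reserve* $\lambda^*$, which is the least $\lambda$ with $E^*(\lambda)=E^*(1)$.

## IV. Characterization of the Optimal Solution

The static sensors may leave any score vector behind. We therefore first solve the dispatch problem from an arbitrary starting vector.

*Definition 4.1:* **(Ranking Rule)** In Case A, each reserve sensor goes to a point of largest current score. In Case B, a point of largest initial score $x_j$ is set aside permanently, and each reserve sensor goes to a point of largest current score among the other $N-1$.

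For $\bar x\in\mathbb R^N$ let $m_k=(x_{[2]}+\dots+x_{[k]})/(k-1)$, and put
$$\Phi_t(\bar x)=\max_{2\le k\le N}\ \min_{0\le\tau\le\tau_k}\left\{\tau x_{[1]}+(1-\tau)m_k-t\,g(\tau)\right\}. \tag{4}$$

***Theorem 4.1:*** For every $\bar x\in\mathbb R^N$ and every integer $t\ge0$,
$$e^{\Phi_t(\bar x)-4\zeta\sqrt t}\le V_t(\bar x)\le N(t+1)\,e^{\Phi_t(\bar x)+\zeta}.$$
The ranking rule satisfies the upper bound.

*Proof:* Relabel the points so that $x_1\ge\dots\ge x_N$. Since $\Phi_0(\bar x)=x_2$, we may assume $t\ge1$. Let $T_n$ be the sum of the first $n$ increments produced by the reserve.

**Upper bound in Case A.** Observing a point of largest score cannot raise the second largest score. Thus $h=L_{[2]}(t)$ is at most $x_2$, and every visited point had score at least $h$ just before each visit.

The set $\{j:x_j\ge h\}$ is therefore of the form $\{1,\dots,k\}$ with $k\ge2$. It contains all visited points, and each of its points ends with score at least $h-\zeta$. Consequently
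$$k(h-\zeta)\le x_1+(k-1)m_k+T_t,\qquad h\le m_k.$$
For $0\le\tau\le1/k$, add these inequalities with weights $\tau$ and $1-k\tau$:
$$h\le\tau x_1+(1-\tau)m_k+\tau T_t+\zeta.$$
For each $k$ choose the minimizing $\tau$ in (4). Exponentiate, sum over the possible values of $k$, and use $\mathbb Ee^{\tau T_t}=e^{-tg(\tau)}$. This gives the bound.

**Upper bound in Case B.** Point 1 is set aside. Let $h$ be the minimum of $\max_{j\ge2}L_j(i)$ over $0\le i\le t$, and let $n$ be the last time at which it is attained.

The set $\{j\ge2:x_j\ge h\}$ has the form $\{2,\dots,k\}$ with $k\ge2$. It contains all points visited up to time $n$, and each of its points has score at least $h-\zeta$ at time $n$. Hence
$$h\le m_k+\frac{T_n}{k-1}+\zeta.$$
After time $n$ the largest score among $2,\dots,N$ stays strictly above $h$, so a single point receives all remaining sensors. That point ends at $h+T_t-T_n\ge h$, point 1 ends at $x_1\ge h$, and all others end at or below $h$. For every $\tau\in[0,1]$ it follows that
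$$L_{[2]}(t)=\min\{x_1,\,h+T_t-T_n\}\le\tau x_1+(1-\tau)m_k+\zeta+\frac{1-\tau}{k-1}T_n+(1-\tau)(T_t-T_n).$$
For each $k$ choose the minimizing $\tau$ in (4). For deterministic $k$ and $n$, the exponential of the last two terms has expectation
$$\exp\left[-n\,c\left(\tfrac{1-\tau}{k-1}\right)-(t-n)\,c(1-\tau)\right]\le e^{-tg(\tau)},$$
by (P3). Summing over the possible pairs $(k,n)$ gives the bound.

The lower bound follows the plan of Berlekamp's three-message argument [3]: several candidates are kept in contention at first, and only two at the end. We treat the final stage first.

**Lower bound from two points.** Let $0\le\tau\le r^*$ and $\mu=g'(\tau)\in[0,\zeta]$. We claim that, for any horizon $n\ge0$ and any $\bar y$ with $y_i-y_j=\mu n+d$, where $i\ne j$ and $d\ge0$,
$$\log V_n(\bar y)\ge\tau y_i+(1-\tau)y_j-n\,g(\tau)-\tau d-2\zeta\sqrt n. \tag{5}$$
For $n=0$ the right side is $y_j\le y_{[2]}$. For $n\ge1$ put $e_0=g(\tau)-\tau\mu$, $e_1=e_0+\mu$ and $\eta=1/(\zeta\sqrt n)$. Define
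$$\sigma(a,b)=-\eta^{-1}\log\left(e^{-\eta a}+e^{-\eta b}\right),\qquad \psi_l(\bar L)=\sigma(L_i-le_1,\ L_j-le_0).$$
Then $\min\{a,b\}-\eta^{-1}\log2\le\sigma(a,b)\le\min\{a,b\}$. The gradient of $\sigma$ at $(a,b)$ is $(r,1-r)$ for some $r\in(0,1)$, and Taylor's formula gives
$$\sigma(a+\delta,b+\delta')\ge\sigma(a,b)+r\delta+(1-r)\delta'-\tfrac\eta8(\delta-\delta')^2.$$
Let one sensor report, so that $\bar L$ becomes $\bar L'$ and $l$ decreases by one. The two arguments of $\sigma$ increase by $e_1$ and $e_0$, and at most one of them also gains $Z$. Thus $|\delta-\delta'|\le2\zeta$. Given the past,
$$\mathbb E\,e^{\psi_{l-1}(\bar L')}\ge\exp\left[\psi_l(\bar L)+re_1+(1-r)e_0-c(s)-\tfrac12\eta\zeta^2\right],$$
where $s$ is $r$, $1-r$ or $0$ according as the sensor goes to $i$, to $j$ or elsewhere. By (1), $re_1+(1-r)e_0\ge c(s)$ in all three cases. Iterating and using $\psi_0(\bar L)\le L_{[2]}$, we obtain
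$$\log V_n(\bar y)\ge\min\{y_i-ne_1,\ y_j-ne_0\}-2\zeta\sqrt n.$$
The minimum equals $y_j-ne_0$, and this is (5).

**Lower bound from $k$ points.** Fix $k$. We show that $\log V_t(\bar x)$ is at least the $k$th term of (4) minus $4\zeta\sqrt t$.

Suppose first that $x_1-x_2\ge t\,g'(\tau_k)$. Choose $\tau\in[0,\tau_k]$ with $t\,g'(\tau)=x_1-x_2$, or take $\tau=0$ if $x_1-x_2>t\,g'(0)$. Then (5) applies to points 1 and 2 with $\tau d=0$. The assertion follows because $x_2\ge m_k$.

Now suppose that $x_1-x_2<\mu t$, where $\mu=g'(\tau_k)$. Write $\tau=\tau_k$ and $\alpha=\alpha_k$. Since $\mu>0$, property (P2) applies. Fix any policy, and let $U(n)\ge U'(n)$ be the two largest scores among points $1,\dots,k$. Define the stopping time
$$\nu=\min\{n:\ U(n)-U'(n)\ge\mu(t-n)\}.$$
Then $1\le\nu\le t$. One report changes $U-U'$ by at most $\zeta$, so the excess $d$ at time $\nu$ is at most $\zeta+\mu\le2\zeta$, and $\tau d\le\zeta$. Also,
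$$(1-\tau)U'=(k-1)\alpha U'\ge\alpha\Big(\sum_{j\le k}L_j-U\Big).$$
Hence (5) yields
$$\log V_{t-\nu}(\bar L(\nu))\ge\alpha\sum_{j\le k}L_j(\nu)-(\alpha-\tau)U(\nu)-(t-\nu)E_k-3\zeta\sqrt t. \tag{6}$$

Let $R$ be the law under which the increments at points $1,\dots,k$ are tilted by $\alpha$. Since $c(\alpha)=E_k>0$, the density of the reference law with respect to $R$, up to time $\nu$, is at least
$$\exp\Big[-\alpha\sum_{j\le k}(L_j(\nu)-x_j)-\nu E_k\Big].$$
Condition on the history at time $\nu$, change the measure to $R$, and apply (6) and Jensen's inequality:
$$\log\mathbb E\,e^{L_{[2]}(t)}\ge\alpha\sum_{j\le k}x_j-(\alpha-\tau)\,\mathbb E_RU(\nu)-tE_k-3\zeta\sqrt t. \tag{7}$$

The tilted increments have mean $-c'(\alpha)<0$. Thus $L_j(n)\le x_j+W_j(n)$ for $j\le k$, where the martingale $W_j$ is the sum of the centered increments at $j$. Since $\sum_j\mathbb E_RW_j(\nu)^2\le t\zeta^2$, we get $\mathbb E_RU(\nu)\le x_1+\zeta\sqrt t$. As $0\le\alpha-\tau\le1$, the right side of (7) is at least
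$$\tau x_1+(1-\tau)m_k-t\,g(\tau)-4\zeta\sqrt t.$$
This completes the proof. ∎

We now add the static sensors. For a set $I$ of $k\ge2$ points, let $\mathcal D_I$ be the polytope of pairs $(\tau,\bar w)$ satisfying
$$0\le\tau\le\tau_k,\qquad 0\le w_j\le\frac{1-\tau}{k-1}\quad(j\in I),\qquad\sum_{j\in I}w_j=1.$$
Define
$$F_I=\max_{(\tau,\bar w)\in\mathcal D_I}\Big\{\sum_{j\in I}v_j\,c(w_j)+\lambda\,g(\tau)\Big\}. \tag{8}$$

***Theorem 4.2:*** For every placement $\bar v$ and every $\lambda\in[0,1]$,
$$E(\bar v,\lambda)=\min_{|I|\ge2}F_I. \tag{9}$$
More precisely, whenever $M\lambda$ and all $Mv_j$ are integers,
$$\tfrac1N\,e^{-5\zeta\sqrt M}\le P_e^*\,\exp\Big(M\min_{|I|\ge2}F_I\Big)\le2^NN(M+1)e^{\zeta}.$$
The ranking rule satisfies the upper bound.

*Proof:* Put
$$\phi_I(\bar x)=\min_{(\tau,\bar w)\in\mathcal D_I}\Big\{\sum_{j\in I}w_jx_j-t\,g(\tau)\Big\}.$$
For fixed $\tau$, the minimum gives weight $\tau$ to the largest score in $I$ and weight $(1-\tau)/(k-1)$ to each of the others. Among sets of size $k$, the $k$ largest scores maximize $\phi_I$. Hence $\Phi_t=\max_I\phi_I$.

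By (3) and Theorem 4.1, it is enough to prove that the static scores $\bar L(0)$ satisfy, for every $I$,
$$-MF_I-\zeta\sqrt M\le\log\mathbb E\,e^{\phi_I(\bar L(0))}\le-MF_I. \tag{10}$$
For the right inequality, bound $\phi_I$ by its value at a maximizer of (8) and use the independence of the static reports.

For the left inequality, let $R$ be the law under which the static sensors at $j\in I$ raise alarms with probability $f_j\in[0,1]$. Put $z(f)=fz_1-(1-f)z_0$. Jensen's inequality gives
$$\log\mathbb E\,e^{\phi_I(\bar L(0))}\ge\mathbb E_R\,\phi_I(\bar L(0))-M\sum_{j\in I}v_jD(f_j\|P_F).$$
The function $\phi_I$ is 1-Lipschitz in the maximum norm, and the variances of the scores sum to at most $M\zeta^2$. Replacing each score by its mean $Mv_jz(f_j)$ therefore costs at most $\zeta\sqrt M$. Optimizing over $\bar f$, we get the lower bound
$$-\zeta\sqrt M-M\min_{\bar f}\max_{(\tau,\bar w)\in\mathcal D_I}\Big\{\sum_{j\in I}v_j\big[D(f_j\|P_F)-w_jz(f_j)\big]+\lambda g(\tau)\Big\}.$$
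The expression in braces is continuous, convex in $\bar f$ and concave in $(\tau,\bar w)$, and both domains are compact and convex. The minimax theorem [10] allows the minimum and maximum to be exchanged. Since $\min_f[D(f\|P_F)-wz(f)]=c(w)$, this proves (10).

The right side of (9) is continuous in $(\bar v,\lambda)$, so rounding the numbers of sensors to integers does not affect the limit. ∎

Because $c\ge0$ on $[0,1]$, the worst set of size $k$ consists of the $k$ least covered points. Evaluating a placement thus takes $N-1$ concave maximizations. For a pair of points,
$$F_{\{i,j\}}=\max_{0\le w\le1}\left[v_ic(w)+v_jc(1-w)\right]+\lambda C, \tag{11}$$
since the bracket has a maximizer in $[r^*,1-r^*]$, where $\tau=r^*$ is feasible.

***Corollary 4.1:*** The exponent of a fully adaptive team is
$$E^*(1)=E_N=\begin{cases}\displaystyle\max_{0\le s\le1/N}c(s),&P_D+P_F\ge1,\\[2mm]\displaystyle\max_{0\le s\le1}\min\Big\{c(s),\,c\Big(\frac s{N-1}\Big)\Big\},&P_D+P_F<1.\end{cases}$$
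Moving static sensors into the reserve never lowers the exponent. For every set $I$ of $k\ge2$ points,
$$E(\bar v,\lambda)\le\Big(\lambda+\sum_{j\in I}v_j\Big)E_k. \tag{12}$$

*Proof:* For $\lambda=1$ we have $F_I=E_{|I|}$, whose minimum is $E_N$. The displayed forms follow from Definition 2.3. In Case B with $N\ge3$, note that $c(s/(N-1))$ increases in $s$, while $c(s)$ decreases beyond the crossing at $s=1-\tau_N$.

The second assertion holds because reserve sensors can imitate static ones. In particular, no exponent of a $k$-point problem exceeds $E_k$. Finally, restrict the minimum in (9) to subsets of $I$. By homogeneity, the result is $\lambda+\sum_{j\in I}v_j$ times an exponent of a $k$-point problem, which gives (12). ∎

## V. Optimal Placement, Critical Reserve, and Majorization

Throughout this section $N\ge3$.

*Definition 5.1:* **(Two Placements)** The *uniform placement* gives every point the share $(1-\lambda)/N$. The *one-empty placement* gives $N-1$ points the share $(1-\lambda)/(N-1)$ and gives the last point nothing. Put
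$$S=\max\left\{\frac{2c(1/2)}N,\ \frac C{N-1}\right\}.$$
The two terms will turn out to be the exponents of these placements when there is no reserve.

The next lemma shows that sets of intermediate size can be ignored for the placements that we need.

***Lemma 5.1:*** (a) In Case A, for any $a,b\ge0$, the minimum of $a\,k\,c(1/k)+bE_k$ over $2\le k\le N$ is attained at $k=2$ or $k=N$. (b) In Case B, the sequence $1/E_k$, $k\ge2$, is convex.

*Proof:* Let $z=z_0+z_1$ and $\theta=z_0/z$, and let $p_s$ be the alarm probability under the tilt $s$. Then
$$p_s'=zp_s(1-p_s),\qquad c'(s)=z(\theta-p_s),\qquad\kappa(s):=-c''(s)=z^2p_s(1-p_s).$$
In particular, $(\log\kappa)'=z(1-2p_s)$ is decreasing. Put
$$u(s)=\frac{c(s)}s,\qquad\omega(s)=-u'(s)=\int_0^1y\,\kappa(sy)\,dy>0.$$

**Part (a).** We show that $c'/\omega$ is nonincreasing on $(0,s^*)$. Fix such an $s$ and let $\gamma=\min\{0,(\log\kappa)'(s)\}$. For $y\le1$ we have $\kappa'(sy)\ge\gamma\kappa(sy)$, so
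$$\omega'(s)\ge\gamma\int_0^1y^2\kappa(sy)\,dy\ge\gamma\,\omega(s).$$
If $\gamma<0$, the concavity of $\log\kappa$ gives $c'(s)=\int_s^{s^*}\kappa\le\kappa(s)/|\gamma|$. Thus $(\log c')'(s)\le\gamma$, and this is also true when $\gamma=0$. Hence $(\log(c'/\omega))'\le0$.

Now let $f(s)=a\,u(s)+b\,c(\min\{s,s^*\})$. On $(0,s^*)$ we have $f'=\omega\,(b\,c'/\omega-a)$, and beyond $s^*$ the function $f$ is nonincreasing. So $f'$ never changes sign from negative to positive, and the minimum of $f$ on $[1/N,1/2]$ is at an endpoint. The sequence in (a) is $f(1/k)$.

**Part (b).** Here $\theta<\frac12$. For $0<\ell\le C$, let $\alpha\le s^*\le\beta$ be the roots of $c=\ell$, and put $\rho=\beta/\alpha$. Then $\rho$ is a continuous, strictly increasing function of $1/\ell$, and it equals $k-1$ at $\ell=E_k$. It suffices to show that this function is concave.

For $\ell<C$ put $d_1=c'(\alpha)>0$ and $d_2=-c'(\beta)>0$. Since $d\alpha/d\ell=1/d_1$ and $d\beta/d\ell=-1/d_2$,
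$$\frac{d\rho}{d(1/\ell)}=\frac{u(\alpha)^2}{c'(\alpha)}\left(\alpha\frac{d_1}{d_2}+\beta\right).$$
We show that both factors are nondecreasing in $\ell$.

On $[0,s^*]$ we have $p_s\le\theta<\frac12$, so $\kappa$ is increasing there and $2\omega\le\kappa$. Also $u\ge c'$. Hence $(\log(u^2/c'))'=\kappa/c'-2\omega/u\ge0$ on $(0,s^*)$, which settles the first factor.

The derivative of the second factor with respect to $\ell$ is $\alpha\,\frac d{d\ell}(d_1/d_2)$. Moreover,
$$\frac d{d\ell}\log\frac{d_1}{d_2}=\frac1{\chi(\beta)}-\frac1{\chi(\alpha)},\qquad\text{where}\quad\chi(s)=\frac{c'(s)^2}{\kappa(s)}=\frac{\theta^2}{p_s}+\frac{(1-\theta)^2}{1-p_s}-1.$$
It remains to show that $\Delta=\chi(\alpha)-\chi(\beta)\ge0$. Along either root, differentiation gives
$$-\frac{d\chi}{d\ell}=\frac\theta{p_s}+\frac{1-\theta}{1-p_s}=\frac{1+\chi+\theta(1-2\theta)/p_s}{1-\theta}.$$
Since $p_\alpha<p_\beta$ and $\theta<\frac12$, we obtain $-d\Delta/d\ell\ge\Delta/(1-\theta)$. Thus $\Delta\,e^{\ell/(1-\theta)}$ is nonincreasing. It vanishes at $\ell=C$, so $\Delta\ge0$. ∎

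***Theorem 5.1:*** Let $N\ge3$ and $0<P_F<P_D<1$.

(a) If $P_D+P_F\ge1$, then for every $\lambda\in[0,1]$,
$$E^*(\lambda)=\min\{(1-\lambda)S+\lambda C,\ E_N\},\qquad\text{and hence}\qquad\lambda^*=\frac{E_N-S}{C-S}.$$
The uniform placement is optimal for every $\lambda$ if $S=2c(1/2)/N$, which holds whenever $N\ge1/s^*$. Otherwise the one-empty placement is optimal for every $\lambda$.

(b) If $P_D+P_F<1$, the one-empty placement has exponent
$$\min\Big\{\frac{(1-\lambda)C}{N-1}+\lambda C,\ E_N\Big\},\qquad\text{and}\qquad\lambda^*=\frac{(N-1)E_N-C}{(N-2)C}.$$
Moreover $E_N>c(1/N)$, and every placement satisfies
$$E(\bar v,\lambda)\le E_N-N\big(E_N-c(1/N)\big)\min_jv_j. \tag{13}$$

*Proof:* **A bound for all placements.** Let $a\in[0,(1-\lambda)/N]$ be the smallest share. The second smallest is at most $(1-\lambda-a)/(N-1)$. By (11),
$$E(\bar v,\lambda)\le\max_w\Big[a\,c(w)+\frac{1-\lambda-a}{N-1}\,c(1-w)\Big]+\lambda C. \tag{14}$$
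The right side is convex in $a$, so it is largest at an endpoint of the range of $a$. Together with Corollary 4.1 this gives, in both cases,
$$E^*(\lambda)\le\min\{(1-\lambda)S+\lambda C,\ E_N\}. \tag{15}$$

**The uniform placement.** The choice $\tau=\tau_k$, $w_j=1/k$ is feasible and maximizes both terms of (8). Therefore, for $|I|=k$,
$$F_I=\frac{1-\lambda}N\,k\,c(1/k)+\lambda E_k. \tag{16}$$
Note that $k\,c(1/k)$ is strictly increasing in $k$.

**Case A with $N\ge1/s^*$.** Here $E_N=c(1/N)$. Concavity on $[s^*,1]$ gives
$$2c(1/2)\ge\frac C{1-s^*}\ge\frac{NC}{N-1},$$
so $S=2c(1/2)/N$. By Lemma 5.1(a), the minimum of (16) occurs at $k=2$ or $k=N$. These two values are the two terms of (15).

**Case A with $N<1/s^*$.** Here $\tau_k=s^*$ and $E_k=C$ for all $k\le N$. By (16), the uniform placement has exponent $2(1-\lambda)c(1/2)/N+\lambda C$.

For the one-empty placement take $\tau=s^*$ in (8). Give weight $s^*$ to one covered point of $I$ and weight $\alpha_k$ to the other points. This shows that $F_I\ge(1-\lambda)C/(N-1)+\lambda C$ for every $I$. The better of the two placements therefore attains (15).

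In both subcases $S\le E_N$ and $S<C$, so the formula for $\lambda^*$ follows.

**Case B.** Consider the one-empty placement. Put $b=(1-\lambda)/(N-1)$ and $\varepsilon=\min\{(b+\lambda)C,E_N\}$. Its exponent is at most $\varepsilon$, by (11) and Corollary 4.1.

A worst set $I$ of size $k$ contains the empty point. Take $\tau=\tau_k$, and give weight $\tau_k$ to the empty point and $\alpha_k$ to the others. By (P3),
$$F_I\ge\big((k-1)b+\lambda\big)E_k.$$
By Lemma 5.1(b), the sequence $(k-1)b+\lambda-\varepsilon/E_k$ is concave. It is nonnegative at $k=2$ and at $k=N$, hence also in between. So $F_I\ge\varepsilon$ for all $I$, and the exponent equals $\varepsilon$.

Next, $1/N<\alpha_N<s^*$ gives $c(1/N)<E_N<C$. Also $\alpha_N>s^*/(N-1)$ gives $E_N>C/(N-1)$, by concavity.

For an arbitrary placement put $a=\min_jv_j$. Leave the share $a$ at every point and move all other static sensors into the reserve, which cannot lower the exponent. Then (16) with $k=N$ bounds the exponent by $Na\,c(1/N)+(1-Na)E_N$. This is (13).

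Consequently a placement with exponent $E_N$ has $a=0$. By (14), it can exist only if $(b+\lambda)C\ge E_N$. Under this condition the one-empty placement attains $E_N$. Solving for $\lambda$ gives $\lambda^*$. ∎

In Case A, each sensor moved into the reserve contributes the full Chernoff information $C$ in place of $S$. This continues until the adaptive exponent is reached, and further mobility adds nothing to the exponent.

In Case B the best placement can change with the reserve. If $S=C/(N-1)$, the one-empty placement attains (15) for every $\lambda$. Otherwise the uniform placement attains (15) for small $\lambda$, by (16), but it is strictly suboptimal for $\lambda^*\le\lambda<1$. Between these two ranges we have no closed form for $E^*(\lambda)$, which is given by maximizing (9) over $\bar v$.

***Corollary 5.1:*** Fix $(P_F,P_D)$ and put $D_0=D(P_F\|P_D)$. Then
$$\lim_{N\to\infty}N\lambda^*=\begin{cases}\big(D_0-2c(1/2)\big)/C,&P_D+P_F\ge1,\\ (D_0-C)/C,&P_D+P_F<1,\end{cases}$$
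and both limits are positive.

*Proof:* For large $N$ we have $E_N=c(\alpha_N)$ with $N\alpha_N\to1$, so $NE_N\to c'(0)=D_0$. In Case A we also have $NS=2c(1/2)$ for large $N$. The limits now follow from Theorem 5.1. They are positive because $c(s)<sD_0$ for $s>0$. ∎

Thus the necessary reserve amounts to a bounded number of the equal shares $M/N$, however many points there are. We finally determine when the majorization order used in [1] ranks all placements by their exponents.

***Proposition 5.1:*** If $P_D+P_F=1$, then
$$E(\bar v,\lambda)=\min_{2\le k\le N}\big(\lambda+v_{[N-k+1]}+\dots+v_{[N]}\big)\,c(1/k).$$
Hence $\bar v'\succ\bar v$ implies $E(\bar v',\lambda)\le E(\bar v,\lambda)$ for every $\lambda$. If $P_D+P_F\ne1$, this implication fails already for $\lambda=0$.

*Proof:* If $P_D+P_F=1$, then $s^*=\frac12$, so $\tau_k=1/k$ and $E_k=c(1/k)$. The upper bound is (12), and the choice $\tau=w_j=1/k$ in (8) gives the lower bound.

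If $P_D+P_F\neq1$, then $C>c(1/2)$ by Lemma 2.1. Compare $\bar v=(d,\dots,d,a,a)$ with $\bar v'=(d,\dots,d,2a,0)\succ\bar v$, where $d=(1-2a)/(N-2)$. Every set $I$ containing a point of share $d$ has $F_I\ge d\,c(1/|I|)$. For small $a>0$ the minimum in (9) is therefore attained by the last two points. By (11), $E(\bar v,0)=2a\,c(1/2)<2aC=E(\bar v',0)$. ∎

## VI. Numerical Examples

The values below are rounded evaluations of the formulas in Section V.

***Example 6.1:*** $(P_F,P_D)=(0.1,0.9)$. Here $C=c(1/2)=0.511$, and the uniform placement is optimal for every reserve.

| $N$ | Static exponent $S$ | Adaptive exponent $E_N$ | Critical reserve $\lambda^*$ |
|---|---|---|---|
| 3 | 0.341 | 0.445 | 0.615 |
| 10 | 0.102 | 0.166 | 0.156 |
| 100 | 0.0102 | 0.0175 | 0.0145 |

With 100 points, holding back 1.5% of the sensors raises the exponent by 71%. Making the whole team mobile raises it no further.

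***Example 6.2:*** $(P_F,P_D)=(0.1,0.5)$ and $N=10$. Here $C=0.1124$, $\tau_{10}=0.076$ and $E_{10}=0.03535$. Without a reserve, the uniform placement has exponent $0.0223$ and the one-empty placement only $0.0125$. At $\lambda^*=0.229$ the order is reversed: the one-empty placement attains $E_{10}$, while (13) limits the uniform placement to $0.0347$.

## VII. Conclusions

For identical binary sensors with $0<P_F<P_D<1$, we have computed the error exponent of every static placement backed by a sequential reserve, and shown that a ranking rule attains it. For fixed sensor quality, a reserve fraction of order $1/N$ is necessary and sufficient to match the exponent of a fully adaptive team. Its exact value is given by Theorem 5.1 for every $N\ge3$. The sign of $P_D+P_F-1$ decides which points the reserve should observe. When that sign is negative, matching the adaptive exponent requires leaving one point with a vanishing share of the static sensors.

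Two questions remain open: an explicit optimal placement for intermediate reserves when $P_D+P_F<1$, and the extension to nonbinary sensors, for which Lemma 2.1 is not available.
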